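# The Minimum Connection Rate for Resilient Decentralized Control of Linear Plants with Remote Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping the agents of a control system off the network limits their exposure to attacks. We determine how rarely they can connect if the system must also survive an attack. The plant is linear and unstable, with bounded disturbances and no imaginary-axis eigenvalues. Its $N$ actuating agents sense neither the unstable modes nor each other's inputs, and they receive measurements directly from sensing agents that make the plant detectable. An adversary can forge every message received by $f\ge1$ actuating agents. We give an exact variational formula for the infimal rate at which the actuating agents must connect in attack-free operation, over all deterministic protocols that keep the state and inputs bounded under attack. The rate is positive, and the lower bound holds even when the plant is at rest. If $N\ge 2f+1$ and each actuator could stabilize the plant alone, the rate is $\alpha/\ln\beta$, where $\alpha$ is the spectral abscissa and $\beta>1$ solves $\beta^N+1=2\beta^{N-f}$. In that case round-robin polling attains every larger rate, so event triggering cannot lower it.

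## I. Introduction

An agent that listens to a network can be sent false data or malicious code. Griffioen, Romagnoli, Krogh, and Sinopoli [1] therefore proposed that agents remain disconnected until a local trigger fires. Their protocol addresses stability in the absence of attacks, and they identify resilience as the eventual goal. Wei, Cheng, Clark, and Sinopoli [2], [3] recently added state safety, the exclusion of Zeno behavior, and scalability, also without an attacker. These works give sufficient conditions for particular protocols. They leave open how much connection is necessary, and whether disconnecting is compatible with resilience.

Neighboring theories treat other resources. Data-rate theorems count bits [4], also under denial of service [5], whereas one connection may carry any number of bits. Software rejuvenation limits how long an intruder controls an agent [6], [7]. Secure estimation determines how many false sensors can be tolerated [8], [9]. Bouvier and Ornik [10] determine when healthy actuators can overpower uncontrolled ones, given fixed input limits and real-time readings of the hostile inputs. Trodden, Maestre, and Ishii [11] bound the share of a fixed input set with which an attacker can force a constraint violation. We know of no earlier result on the number of connections that resilience requires.

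We show that disconnection and resilience conflict, and we quantify the conflict exactly. Without an attacker, arbitrarily rare connections suffice, since a late correction can be made larger. With an attacker, any correction that an agent is willing to make can also be ordered by a forged message. The other agents must then connect soon enough to undo it.

All results concern the model of Section II. In particular, the actuating agents learn about the unstable modes only through the network, and only their connections are counted. The contributions are as follows.

1. Theorem 1 identifies the optimal attack-free connection rate for every plant in the model. The converse covers nonlinear, time-varying, and event-triggered protocols with unlimited memory and message size.
2. Theorem 2 shows that the rate always exceeds $f\alpha/\ln2$. It equals $\alpha/\ln\beta$ when $N\ge2f+1$ and each actuator can stabilize the plant. For three agents and $f=1$, $\beta$ is the golden ratio.
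3. For the same plants, Corollary 1 shows that connecting all agents together requires the rate $N\alpha/\ln((N-f)/f)$. This grows without bound in $N$, while the optimal rate tends to $f\alpha/\ln2$.
4. Theorem 3 treats $A=\lambda I_n$ with single-input agents. For fixed $f$ and $n$ a power of two, the best arrangement of $2n$ actuators needs the rate $(2+o(1))n\lambda/\ln n$. Dedicated actuators need at least $nf\lambda/\ln2$.

Section II states the model, Section III proves the results, Section IV gives numerical values, and Section V concludes.

## II. Problem Formulation

### A. System Model

Agents $1,\dots,N$ are *actuating agents*, and finitely many further agents are *sensing agents*. The plant and the measurement of agent $j$ are

$$\dot x=Ax+\sum_{i=1}^NB_iu_i+w,\qquad y_j=C_jx+v_j, \tag{1}$$

with $x\in\mathbb R^n$ and $|x(0)|,|w(t)|,|v_j(t)|\le1$. The matrix $A$ has no eigenvalue on the imaginary axis, and the largest real part $\alpha$ of its eigenvalues is positive.

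Let $X$ be the unstable subspace and $\Pi$ the spectral projection onto it. Put $\Lambda=A|_X$ and $z=\Pi x$. Let $X_i\subseteq X$ be the reachable subspace of $(\Lambda,\Pi B_i)$. We use coordinates in which $\Pi$ is orthogonal and $\|e^{-\Lambda t}\|\le1$ for $t\ge0$, which exist by Lyapunov's theorem. Other ellipsoidal disturbance bounds, as in [1], change only constants and not the rates below.

**Assumption 1.** For each actuating agent $i$, $C_i\Pi=0$ and $C_ie^{At}B_j\equiv0$ for all $j\ne i$.

This holds if sensors and actuators belong to different agents, or if each actuating agent measures only its own stable local dynamics. Some such assumption is needed. Agents that sense each other's inputs can signal through the plant and may need no network at all [12].

**Assumption 2.** Each sensing agent can transmit to each actuating agent. For a given $s\ge0$, the plant is detectable from the sensing agents after any $2s$ of them are removed.

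The lower bounds use only Assumption 1, and the protocols use only Assumption 2.

### B. Network and Attack Model

A *protocol* gives each agent a deterministic causal program with a common clock and unlimited memory. An actuating agent chooses its input and its *connection instants* from its own measurements and the messages it has received. At each connection it receives one message of unlimited size.

Transmitting is free, because attacks enter through incoming data [1, Remark 3]. A genuine message delivered at time $t$ may depend on anything that happened strictly before $t$. The lower bounds therefore also apply to sparse graphs, and to networks in which the sender must be connected.

Protocols must be well posed. The closed loop, and each agent's local loop with prescribed messages, must have a unique causal solution with finitely many connections in each bounded interval.

The adversary chooses a set $F$ of at most $f$ actuating agents, where $f\ge1$, and replaces the messages they receive at will. The other actuating agents are *honest*. It may also falsify the data of $s$ sensing agents, differently for each recipient.

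This describes an intruder who controls an agent's network software, including any authentication it performs. The offline program and its memory are protected, for example by rejuvenation [6], [7], but the data handed to that program are not.

### C. State Estimation and Actuation

Our protocols operate on a time grid of spacing $\delta$. Agent $i$ applies the *impulse* $\zeta\in X_i$ at grid time $t$ by using a bounded input supported on $[t,t+\delta/2)$, linear in $\zeta$, such that

$$\int e^{-\Lambda(\sigma-t)}\Pi B_iu_i(\sigma)\,d\sigma=\zeta .$$

Such an input exists by the definition of $X_i$. If all inputs have this form, then

$$z(t+\delta)=e^{\Lambda\delta}\Big(z(t)+\sum_i\zeta_i(t)+d(t)\Big),\qquad |d(t)|\le\delta. \tag{2}$$

Bounds on the impulses and on $z$ at grid times then give bounds on $x$ and $u$ at all times, because the remaining modes are stable.

Lemma 1 is a standard fact of secure estimation [8], [9].

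**Lemma 1.** Under Assumption 2, suppose all inputs are impulses. There is a constant $\eta$ such that an honest agent holding the sensor records before a grid time $t$ can compute $\hat z(t)$ with $|\hat z(t)-z(t)|\le\eta$. The constant is independent of the impulses and locally bounded in $\delta>0$.

*Proof.* Take $\hat z(0)=0$ and $\eta\ge1$. For $t>0$, all inputs vanish on $[t-\delta/2,t)$. On that interval $|y_j(\sigma)-C_je^{A(\sigma-t)}x(t)|\le c$ for a constant $c$. Choose any $\hat x$ that satisfies these inequalities for the reported data of all but $s$ sensing agents, and put $\hat z=\Pi\hat x$.

For all but $2s$ sensing agents, $\sup_\sigma|C_je^{A(\sigma-t)}(\hat x-x(t))|\le2c$. The maximum of these suprema is a seminorm of $\hat x-x(t)$. Its kernel lies in $\ker\Pi$ by detectability, so it bounds a positive multiple of $|\hat z-z(t)|$. Using a subinterval of fixed length gives local uniformity in $\delta$. ∎

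An agent whose forged data admit no $\hat x$ sets $\hat z=0$.

### D. Problem Formulation

**Definition 1.** A protocol is *resilient with bound $\Gamma$* if $|x(t)|\le\Gamma$ and $|u_i(t)|\le\Gamma$ for all $i$ and $t$, all admissible initial states and disturbances, and all attacks.

Let $S(t)$ be the total number of connections of actuating agents in $[0,t]$. The *rate* of a protocol is the supremum of $\limsup_{t\to\infty}S(t)/t$ over its attack-free runs. We seek the infimum $R^*$ of the rates of resilient protocols, with $R^*=\infty$ if there are none.

A run is *quiet* if it is attack-free and $|w(t)|\le1/2$ for all $t$. The run with zero initial state and zero disturbances is quiet.

*Remark 1.* If a connected agent receives one message per time slot of length $\Delta$, a lower bound $R$ on the rate forces the fractions of time that the agents spend connected to sum to at least $\Delta R$.

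## III. Network Connection Rate

### A. Balanced Profiles

We describe the influence that an agent can still exert by a convex set. Write $h(K,p)=\max_{\zeta\in K}\langle p,\zeta\rangle$.

**Definition 2.** A *profile* is a tuple $K=(K_1,\dots,K_N)$ of nonempty compact convex sets $K_i=-K_i\subseteq X_i$. Its *radius* is the largest norm of a point in any $K_i$. Its *margin* is

$$\operatorname{mar}K=\min_{|F|\le f}\ \min_{p\in X,\,|p|=1}\Big(\sum_{i\notin F}h(K_i,p)-\sum_{i\in F}h(K_i,p)\Big).$$

The profile is *balanced* if its margin is positive.

For a fixed $F$, this is the classical condition that one player's control set dominates the other's, as used in [10]. Sums and linear images of profiles are taken componentwise. The following facts are immediate.

- The margin is concave under Minkowski combinations.
- Changing each support function by at most $\varepsilon$ on the unit sphere changes the margin by at most $N\varepsilon$.
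- If $K$ is balanced, then $\operatorname{mar}(e^{\Lambda t}K)\ge\operatorname{mar}K/\|e^{-\Lambda t}\|$ for every real $t$.

**Definition 3.** A *step* of agent $i$ replaces $K_i$ by a subset and leaves the other sets unchanged. A *cycle* of length $m$ and duration $T>0$ is a sequence of steps through balanced profiles

$$K^0\to K^1\to\dots\to K^m=e^{-\Lambda T}K^0 .$$

Let $R_{\rm cyc}$ be the infimum of $m/T$ over all cycles, with $R_{\rm cyc}=\infty$ if there are none.

This number depends only on $\Lambda$, the subspaces $X_i$, and $f$. We will show that it equals $R^*$.

### B. Necessary Conditions

Lemma 2 extracts balanced profiles from an arbitrary resilient protocol. It uses the indistinguishability method of Byzantine fault tolerance [13]. Fix a quiet run, called the reference run. List its connection instants as $t_1\le t_2\le\cdots$, with ties in any order. Put $t_0=0$, and put $t_{k+1}=\infty$ if there are only $k$ connections.

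**Lemma 2.** Under Assumption 1, there are constants $\gamma_0,c_0>0$, depending only on the plant, with the following property. If the protocol is resilient with bound $\Gamma$, there are profiles $K^0,K^1,\dots$ such that:

1. $K^{k-1}\to K^k$ is a step of the agent that makes the $k$th connection.
2. For finite $t\in[t_k,t_{k+1}]$, the profile $e^{\Lambda t}K^k$ has radius at most $c_0\Gamma$ and margin at least $\gamma_0$.

*Proof.* Consider the runs that share $x(0)$, $v$, and $(I-\Pi)w$ with the reference run. By Assumption 1, the measurement of actuating agent $i$ in these runs is a fixed signal plus the response to its own input. Its input is therefore a function $u_i[\mu]$ of the sequence $\mu$ of messages it receives. The adversary can supply any $\mu$, so $|u_i[\mu]|\le\Gamma$. Define

$$a_i(\mu)=\int_0^\infty e^{-\Lambda\sigma}\Pi B_iu_i[\mu](\sigma)\,d\sigma\in X_i .$$

Let $E_i^k$ be the set of values $a_i(\mu)$ over all $\mu$ that begin with the messages received by $i$ during the first $k$ connections of the reference run. Let $K_i^k$ be the closed convex hull of $E_i^k-E_i^k$. The first claim follows.

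All these sequences give the same input until the next connection of agent $i$, and hence on $[0,t_{k+1})$. For $t\le t_{k+1}$, the set $e^{\Lambda t}K_i^k$ therefore has radius at most $2\Gamma\|B_i\|\int_0^\infty\|e^{-\Lambda\sigma}\|\,d\sigma$.

For the margin, note that every run is bounded, so $e^{-\Lambda t}z(t)\to0$. Thus

$$z(0)+\int_0^\infty e^{-\Lambda\sigma}\Pi w(\sigma)\,d\sigma+\sum_ia_i=0. \tag{3}$$

Fix $t\ge t_k$, a set $F$ with $|F|\le f$, a unit vector $p\in X$, and points $a_i^\pm\in E_i^k$ for $i\in F$. Put $\gamma_0=\tfrac12e^{-\|\Lambda\|}$. Construct two runs, labeled $\pm$, as follows.

- Each $i\in F$ receives a sequence that extends its reference messages, as in the definition of $E_i^k$, and realizes $a_i^\pm$.
- The term $\pm\gamma_0e^{\Lambda(\sigma-t)}p$ is added to $w(\sigma)$ for $\sigma\in(t,t+1]$.

The new disturbances are admissible because the reference run is quiet. Both runs agree with the reference run before $t_k$. The honest agents thus receive their reference messages up to and including time $t_k$, so their values $a_i^\pm$ also lie in $E_i^k$. Subtracting the two instances of (3) gives

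$$\sum_{i\in F}e^{\Lambda t}(a_i^+-a_i^-)+2\gamma_0p=\sum_{i\notin F}e^{\Lambda t}(a_i^--a_i^+).$$

Take the inner product with $p$, and then the supremum over the points chosen for $F$. This yields

$$\sum_{i\in F}h(e^{\Lambda t}K_i^k,p)+2\gamma_0\le\sum_{i\notin F}h(e^{\Lambda t}K_i^k,p).\qquad∎$$

Lemma 3 closes this sequence into a cycle with a bounded number of extra steps.

**Lemma 3.** Under Assumption 1, for each resilient protocol there is a constant $C$ such that $S(t)\ge R_{\rm cyc}t-C$ for all $t$ on every quiet run. In particular, $R_{\rm cyc}<\infty$ if a resilient protocol exists.

*Proof.* Fix $t$ and put $k=S(t)$. Let $\varepsilon=\gamma_0/(2N)$ and $M=c_0\Gamma+\varepsilon$. Let $D_i$ be the unit ball of $X_i$, and define

$$\tilde K^j=K^j+\varepsilon e^{-\Lambda t}D,\qquad 0\le j\le k.$$

Consecutive profiles still differ by a step. Each is balanced, because $\|e^{-\Lambda(t-t_j)}\|\le1$ implies $\operatorname{mar}(e^{\Lambda t_j}\tilde K^j)\ge\gamma_0/2$. Both $\tilde K^0$ and $P=e^{\Lambda t}\tilde K^k$ have radius at most $M$ and margin at least $\gamma_0/2$. Also $P_i\supseteq\varepsilon D_i$.

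Choose $T_0$ with $M\|e^{-\Lambda T_0}\|\le\varepsilon$, and put $Q=e^{-\Lambda T_0}\tilde K^0$. Then $Q_i\subseteq P_i$. The profiles $(1-\theta)P+\theta Q$ decrease as $\theta$ runs from $0$ to $1$. Their margin is at least $\gamma'=\gamma_0/(2\|e^{\Lambda T_0}\|)$.

Choose an integer $J>NM/\gamma'$. Increase $\theta$ in increments of $1/J$, carrying out each increment one agent at a time. Every intermediate profile has margin at least $\gamma'-NM/J>0$. This leads from $P$ to $Q$ in $NJ$ steps.

Apply $e^{-\Lambda t}$ to these steps and append them to $\tilde K^0\to\dots\to\tilde K^k$. The result is a cycle of length $S(t)+NJ$ and duration $t+T_0$. The claim follows with $C=NJ$. ∎

### C. Network Connection Procedure

We now turn a cycle into a protocol. Agents with $K_i^0=\{0\}$ never connect or act, and we delete them and their steps. Every remaining agent makes at least one step, since $e^{-\Lambda T}K_i^0\ne K_i^0$. Balance implies that more than $f$ agents remain and that their subspaces $X_i$ span $X$. Choose linear maps $P_i:X\to X_i$ with $\sum_iP_i=I$.

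Extend the cycle by $K^{k+m}=e^{-\Lambda T}K^k$. In this subsection, let $\tau=T/m$ and $t_k=k\tau$, and let $i_k$ be the agent that makes the step $K^k\to K^{k+1}$.

In Algorithm 1, an agent that raises an alarm must announce it by moving the plant. Its set in the cycle is then frozen for a time $L$. The announcement makes all honest agents freeze at the same balanced profile, even if the alarm was forged. The constants $\delta,b,b_1,b_2,L,G$ are chosen in the proof of Theorem 1.

> **Algorithm 1. Procedure for agent $i$**
>
> 1. *Calm mode.* Connect at each $t_k$ with $i_k=i$. Compute the estimates $\hat z_i$ for all grid times up to $t_k$ that have not yet been processed.
> 2. While all estimates have norm at most $b$, apply one impulse in each period $[qT,(q+1)T)$. This impulse is $-P_ie^{\Lambda(T-\delta)}\hat z_i(qT)$, applied at the last grid time of the period.
> 3. At the first connection $t_k$ at which some estimate has norm above $b$, store $k_i=k$. Apply a fixed impulse of norm $b_2$, called the *announcement*, and enter alert mode permanently.
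> 4. *Alert mode.* Connect at every later grid time $t$. Let $\hat t+\delta$ be the first grid time whose estimate has norm above $b_1+\eta$. If there is none, apply no impulse. Otherwise put $\theta=\min(t-\hat t,L)$, and apply a minimizer of $\langle e^{-\Lambda\theta}\hat z_i(t),e^{-\Lambda\theta}\zeta\rangle$ over
> $$\zeta\in G\delta\,e^{\Lambda t}K_i^{\max(k_i,\lfloor(t-L)/\tau\rfloor)}.$$

The minimization in line 4 is the extremal aiming rule of differential games [14].

**Theorem 1.** Under Assumptions 1 and 2,

$$R^*=R_{\rm cyc}.$$

Moreover, each resilient protocol satisfies $S(t)\ge R^*t-C$ on every quiet run, for some constant $C$.

*Proof.* By Lemma 3, it suffices to show that Algorithm 1 is resilient and has rate $m/T$.

The profile $V(t)=e^{\Lambda t}K^{\lfloor t/\tau\rfloor}$ is $T$-periodic. It therefore has margin at least some $\gamma>0$ and radius at most some $M$. Put $H=NM\ge\gamma$ and $r=\gamma/(8\|\Lambda\|)$. Choose $\delta$ with $\tau/\delta\in\{2,3,\dots\}$, and choose a multiple $L$ of $\tau$, such that

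$$\delta H^2\le\gamma r/8,\qquad L\ge T+4(HT+1)/\gamma .$$

Then $\delta\gamma\le\delta H\le r/8$ and $\delta\|\Lambda\|\le1/64$. Let $\eta$ be given by Lemma 1.

*Attack-free runs.* While all agents are calm, the impulses in line 2 cancel the contribution of $z(qT)$ to $z((q+1)T)$, up to the estimation errors. Hence $|z|\le b_0$ at grid times, with $b_0$ independent of $b$. Set $b=b_0+\eta$. Then no agent ever turns alert, and the rate is $m/T$.

*The first alarm.* Now consider any attack. Calm impulses have norm at most a constant $b'$, whatever messages are received. Let $t_\kappa$ be the first time at which some agent turns alert, possibly infinite.

For each grid time $t\le t_\kappa-T$, an honest agent connects in $[t,t+T)$ and remains calm. Hence $|z(t)|\le b+\eta$. By (2) and $|z(0)|\le1$, there is a constant $b_1\ge b$, depending only on the calm mode, such that $|z(t)|\le b_1$ at all grid times $t\le t_\kappa$. This settles the case $t_\kappa=\infty$.

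Set $b_2=2b_1+2\eta+Nb'+\delta+1$. Only one agent connects at $t_\kappa$, and $e^{\Lambda\delta}$ does not decrease norms. Thus (2) gives $|z(t_\kappa+\delta)|>b_1+2\eta$.

Every honest agent therefore turns alert at its first scheduled connection with index at least $\kappa$, and it finds $\hat t=t_\kappa$. It makes no step between indices $\kappa$ and $k_i$, so $K_i^{k_i}=K_i^\kappa$. An attacked agent either stays calm or has $k_i\ge\kappa$, in which case $K_i^{k_i}\subseteq K_i^\kappa$.

*Change of coordinates.* For grid times $t\ge t_\kappa$, put

$$\theta=\min(t-t_\kappa,L),\qquad \xi(t)=G^{-1}e^{-\Lambda\theta}z(t).$$

Let $g_i=(G\delta)^{-1}e^{-\Lambda\theta}\zeta_i$ if agent $i$ executes line 4 at time $t$, and let $g_i=0$ otherwise. Since

$$\lfloor(t-\theta)/\tau\rfloor=\max\big(\kappa,\lfloor(t-L)/\tau\rfloor\big),$$

we have $g_i\in V_i(t-\theta)$ for every agent. An honest agent in line 4 minimizes over this whole set. With $g=\sum_ig_i$, equation (2) becomes

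$$\xi(t+\delta)=E(t)\,(\xi+\delta g+e),\qquad |g|\le H. \tag{4}$$

Here $E(t)=I$ for $t<t_\kappa+L$, and $E(t)=e^{\Lambda\delta}$ afterwards. The term $e$ collects the disturbance, the calm impulses, and the announcements, so $|e|\le(Nb_2+\delta)/G$. Choose $G$ so large that, on every run,

$$|e|\le\delta\gamma/4,\qquad 2H\eta/G\le\gamma r/16,\qquad |\xi(t_\kappa+T)|\le HT+1 .$$

The last requirement can be met by (4), since $|\xi(t_\kappa)|\le b_1/G$.

*Boundedness.* From time $t_\kappa+T$ on, all honest agents execute line 4, and each knows $\xi$ to within $\eta/G$. For an honest agent,

$$\langle\xi,g_i\rangle\le-h(V_i(t-\theta),\xi)+2M\eta/G .$$

For an attacked agent, $\langle\xi,g_i\rangle\le h(V_i(t-\theta),\xi)$. Summing gives $\langle\xi,g\rangle\le-\gamma|\xi|+\gamma r/16$, and so

$$|\xi+\delta g|^2\le|\xi|^2-2\delta\gamma|\xi|+\delta\gamma r/4 .$$

If $|\xi|\ge r/4$, the right side is at most $(|\xi|-\delta\gamma/2)^2$. If $|\xi|<r/4$, then $|\xi+\delta g|\le3r/8$. In either case,

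$$|\xi+\delta g+e|\le\max\big(|\xi|-\delta\gamma/4,\ r/2\big). \tag{5}$$

By the choice of $L$, (4) and (5) give $|\xi(t_\kappa+L)|\le r/2$. After that time, $\|E(t)\|\le1+2\delta\|\Lambda\|\le2$, and

$$(1+2\delta\|\Lambda\|)(r-\delta\gamma/4)\le r .$$

The ball $|\xi|\le r$ is therefore invariant. Since $0\le\theta\le L$, both $z$ and the impulses are bounded uniformly over all runs. ∎

*Remark 2.* After an alarm, Algorithm 1 connects at the higher rate $N/\delta$. Theorem 1 concerns the rate in attack-free operation. The protocol of the next subsection keeps its rate under attack as well.

*Remark 3.* Suppose the plant is stabilizable and no actuating agent can be attacked. Then the impulses in line 2 keep the plant bounded with one connection per agent per period, for any $T$. The infimal rate is zero, so the positive rates below are due to the attacker.

### D. The Rate in Closed Form

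For $\nu\ge2f+1$, the polynomial $2\rho^f-1-\rho^\nu$ equals $-1$ at $\rho=0$ and vanishes with negative slope at $\rho=1$. By Descartes' rule of signs, it has exactly one root in $(0,1)$, and this root is simple. Denote the root by $1/\beta(\nu,f)$. The polynomial is positive between this root and $1$. Moreover,

$$\beta^\nu+1=2\beta^{\nu-f},\qquad \beta^f<2,\qquad \lim_{\nu\to\infty}\beta^f=2 .$$

For $\omega\in\mathbb R_{\ge0}^\nu$, write its entries in decreasing order as $\omega_{(1)}\ge\dots\ge\omega_{(\nu)}$. Put $\sigma_j=-1$ for $j\le f$ and $\sigma_j=1$ for $j>f$, and let $\Psi(\omega)=\sum_j\sigma_j\omega_{(j)}$.

Lemma 4 limits how fast balanced weights can shrink. It is in the spirit of Berlekamp's volume arguments for coding with feedback [15].

**Lemma 4.** There are $d_1,\dots,d_{\nu-1}>0$ such that $\Phi(\omega)=\sum_{j<\nu}d_j\omega_{(j)}$ satisfies

$$\Phi(\omega')\ge\Phi(\omega)/\beta(\nu,f)+\Psi(\omega)$$

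whenever $\omega,\omega'\in\mathbb R^\nu_{\ge0}$ differ in at most one entry.

*Proof.* Put $\rho=1/\beta$ and $d_j=\sum_{l=j+1}^\nu\sigma_l\rho^{l-j-1}$ for $0\le j\le\nu$. Then $d_\nu=0$, $d_{j-1}=\sigma_j+\rho d_j$, and

$$d_0=\frac{2\rho^f-1-\rho^\nu}{1-\rho}=0 .$$

For $f\le j<\nu$, all terms of $d_j$ are positive. For $1\le j<f$, the identity $d_0=0$ gives $\rho^jd_j=\sum_{l\le j}\rho^{l-1}>0$.

Changing one entry leaves $\omega'_{(j)}\ge\omega_{(j+1)}$ for $j<\nu$. Hence

$$\Phi(\omega')\ge\sum_{j=1}^\nu d_{j-1}\omega_{(j)}=\rho\,\Phi(\omega)+\Psi(\omega).\qquad∎$$

The matching protocol polls the agents in turn and saturates their impulses. Letting channels of limited authority outvote each other in the plant is the force-summing idea of redundant flight control [16]. Theorem 2 shows that a staggered form of it is optimal.

**Theorem 2.** Let Assumption 1 hold.

**(a)** Let $p^TA=\lambda p^T$ with $p\ne0$ and $\operatorname{Re}\lambda>0$, and let $I=\{i:p^TB_i\ne0\}$. If a protocol is resilient, then $|I|\ge2f+1$. On every quiet run, the agents in $I$ make at least

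$$\frac{\operatorname{Re}\lambda}{\ln\beta(|I|,f)}\,t-C$$

connections in $[0,t]$, for some constant $C$. In particular, $R^*>f\alpha/\ln2$.

**(b)** Suppose also that Assumption 2 holds, that $N\ge2f+1$, and that each pair $(A,B_i)$ is stabilizable. Then

$$\boxed{R^*=\frac{\alpha}{\ln\beta(N,f)}.}$$

Every rate $R>R^*$ is attained by a round-robin protocol whose schedule is the same on all runs, attacked or not.

**(c)** In the setting of (b), every resilient protocol with finite rate $R$ and bound $\Gamma$ has $R>R^*$ and $\Gamma\ge c/(R-R^*)$, where $c>0$ depends only on the plant and $f$. If the eigenvalues with real part $\alpha$ are semisimple, round robin achieves $\Gamma=O(1/(R-R^*))$ as $R\downarrow R^*$.

*Proof.* (a) The real and imaginary parts of $p$ lie in $X$. For the profiles of Lemma 2, define

$$\omega_i^k=\int_0^{2\pi}h\big(K_i^k,\operatorname{Re}(e^{\mathrm i\varphi}p)\big)\,d\varphi .$$

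This vanishes for $i\notin I$, since $p^T$ then annihilates $X_i$. Replacing $K_i^k$ by $e^{\Lambda t}K_i^k$ multiplies the integral by $e^{t\operatorname{Re}\lambda}$. For $t\in[t_k,t_{k+1}]$ and $|F|\le f$, Lemma 2 thus gives

$$\sum_{i\notin F}\omega_i^k-\sum_{i\in F}\omega_i^k\ge c_1e^{-t\operatorname{Re}\lambda},\qquad \omega_i^k\le c_2\Gamma e^{-t\operatorname{Re}\lambda}. \tag{6}$$

Here and below, the constants $c_j>0$ depend only on the plant, $p$, and $f$.

Let $F$ consist of the $\min(f,|I|)$ heaviest agents of $I$. Then (6) forces $|I|\ge2f+1$. Regard $\omega^k$ as a vector indexed by $I$. Then (6) also gives $\Psi(\omega^k)\ge(c_3/\Gamma)\Phi(\omega^k)$ and $\Phi(\omega^0)\ge c_4$.

By Lemma 4, each connection of an agent in $I$ multiplies $\Phi$ by at least $1/\beta+c_3/\Gamma$. Other connections leave $\Phi$ unchanged. If $S_I(t)$ counts the connections of agents in $I$, then

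$$c_4\big(1/\beta+c_3/\Gamma\big)^{S_I(t)}\le c_5\Gamma e^{-t\operatorname{Re}\lambda}. \tag{7}$$

Drop $c_3/\Gamma$ and take logarithms to obtain the count. The last claim follows from $\beta^f<2$.

(b) Stabilizability gives $I=\{1,\dots,N\}$ in (a), which proves the lower bound. It also gives $X_i=X$ for all $i$.

Let $R>\alpha/\ln\beta$ and $\delta=1/R$. The spectral radius $e^{\alpha\delta}$ of $e^{\Lambda\delta}$ is less than $\beta$. Choose an inner product norm $|\cdot|_*$ on $X$ in which $e^{\Lambda\delta}$ has operator norm $a\in(1,\beta)$. Let $\operatorname{sat}_U$ be the radial projection onto the ball of radius $U$ in this norm. The protocol is:

> At time $k\delta$, agent $(k\bmod N)+1$ connects and applies the impulse $-\operatorname{sat}_U\hat z(k\delta)$.

Put $r_k=|z(k\delta)|_*$. Let $\epsilon_k=1$ if the agent connecting at $k\delta$ is honest, and $\epsilon_k=-1$ otherwise. By (2) and Lemma 1, there is a constant $\bar d$, independent of $U$, such that

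$$r_{k+1}\le a\big(\max(r_k-U\epsilon_k,0)+\bar d\big). \tag{8}$$

At most $f$ of any $N$ consecutive signs are negative. Therefore, for every $k$,

$$\sum_{j=0}^{N-1}a^{-j}\epsilon_{k+j}\ \ge\ \chi:=\frac{2a^{-f}-1-a^{-N}}{1-a^{-1}}>0 .$$

For the analysis of a given run, define

$$\bar r_k=\sum_{j\ge0}a^{-j}(U\epsilon_{k+j}-\bar d).$$

Then $\bar r_{k+1}=a(\bar r_k-U\epsilon_k+\bar d)$ and

$$U\chi-\frac{a\bar d}{a-1}\le\bar r_k\le\frac{aU}{a-1}.$$

Choose $U$ so that the left side is at least $a\bar d$ and at least every admissible $r_0$. Induction in (8) gives $r_k\le\bar r_k$ for all $k$. The protocol is therefore resilient.

(c) Apply (7) with $\operatorname{Re}\lambda=\alpha$ and let $t\to\infty$. This gives $1/\beta+c_3/\Gamma\le e^{-\alpha/R}$. Since $1/\beta=e^{-\alpha/R^*}$, we obtain $R>R^*$ and

$$c_3/\Gamma\le e^{-\alpha/R}-e^{-\alpha/R^*}\le\alpha(R-R^*)/(R^*)^2 .$$

In the semisimple case, one fixed norm gives $a=e^{\alpha\delta}$ for all $\delta$. Because the root $1/\beta$ is simple, $\chi$ is then of order $R-R^*$. The constant $\bar d$ and the input needed per unit impulse stay bounded as $R\downarrow R^*$. Hence $U$ and $\Gamma$ can be taken to be $O(1/(R-R^*))$. ∎

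*Remark 4.* The proof of (b) also covers a moving adversary that forges at most $f$ of any $N$ consecutive connections. The lower bound needs only a fixed set $F$.

The analyses in [1]–[3] rely on phases in which all agents are connected. Corollary 1 gives the cost of connecting simultaneously in the present model.

**Corollary 1.** In the setting of Theorem 2(b), consider the resilient protocols in which all $N$ agents connect at the same instants on attack-free runs. The infimum of their rates is

$$\frac{N\alpha}{\ln((N-f)/f)} .$$

*Proof.* Take $\operatorname{Re}\lambda=\alpha$. Let $\omega$ and $\omega'$ be the weights before and after a round of $N$ simultaneous connections. Lemma 2 allows ties in any order, and $K_i^k$ depends only on how many connections of agent $i$ have been listed. Listing the agents of $F$ last, (6) gives

$$\sum_{i\in F}\omega_i\le\sum_{i\notin F}\omega_i' .$$

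Averaging over all $F$ of size $f$ yields $f\sum_i\omega_i\le(N-f)\sum_i\omega_i'$. The total weight thus falls by a factor of at most $(N-f)/f$ per round. By (6), it is initially positive and is $O(e^{-\alpha t})$. This proves the lower bound.

Conversely, let $e^{\alpha\delta}<(N-f)/f$, and choose the norm as before with $a<(N-f)/f$. At every grid time, each agent connects and applies $-\operatorname{sat}_U(\hat z_i/(N-f))$. If $|z|_*\le(N-f)U$, any $N-f$ honest agents cancel $z$ up to an error independent of $U$. The remaining $f$ agents add at most $fU$. The next value of $|z|_*$ is then at most $a(fU+\bar d)$ for a constant $\bar d$, and this is at most $(N-f)U$ for large $U$. ∎

### E. Repeated Unstable Modes

When no agent can stabilize the plant alone, the rate can depend on the geometry of the actuators. Theorem 3 uses Theorem 1 to find it asymptotically in one such case. The construction uses the incoherence of the coordinate and Hadamard bases, which is familiar from sparse recovery [17].

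**Theorem 3.** Let Assumptions 1 and 2 hold. Let $A=\lambda I_n$ with $\lambda>0$, and let each $B_i$ be a single column.

**(a)** For $N\ge2$, $R^*\ge2n\lambda/\ln N$.

**(b)** Let $n>4f^2$ be a power of two and let $N=2n$. Let the $B_i$ be the coordinate vectors $e_j$ and the columns $q_k$ of a Hadamard matrix. Then

$$\frac{2n\lambda}{\ln(2n)}\le R^*\le\frac{2n\lambda}{\ln\big(n/(4f^2)\big)} .$$

**(c)** If each $B_i$ is a coordinate vector, then $R^*\ge nf\lambda/\ln2$ for every $N$.

*Proof.* (a) A profile consists of segments $K_i=[-\zeta_i,\zeta_i]$. Put $Z=\sum_j\zeta_j\zeta_j^T$ and $Z_i=Z-\zeta_i\zeta_i^T$. Balance with $F=\{i\}$ and the Cauchy–Schwarz inequality give

$$\langle p,\zeta_i\rangle^2<(N-1)\,p^TZ_ip\qquad\text{for all }p\ne0 .$$

Hence $Z_i\succ0$ and

$$\det Z=(1+\zeta_i^TZ_i^{-1}\zeta_i)\det Z_i\le N\det Z_i .$$

After a step of agent $i$, the new matrix still dominates $Z_i$. Each step therefore divides $\det Z$ by at most $N$. A cycle divides it by $e^{2n\lambda T}$, so $m\ln N\ge2n\lambda T$. Theorem 1 gives the claim.

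(b) Choose $0<\theta<1/(2f)$ with $\theta^2n>1$. Consider profiles with sets $a_j[-e_j,e_j]$ and $c_k[-q_k,q_k]$, whose positive weights satisfy

$$\max_kc_k\le\theta\min_ja_j,\qquad \max_ja_j\le\theta n\min_kc_k . \tag{9}$$

For every $p$ we have $|\langle q_k,p\rangle|\le\sum_j|p_j|$ and $n|p_j|\le\sum_k|\langle q_k,p\rangle|$. By (9), each of the $2n$ support functions is at most $\theta$ times their sum. Since $f\theta<1/2$, the profile is balanced.

Start with all $a_j=1$ and all $c_k=\theta$. Lower the $c_k$ one at a time to $1/(\theta n)$. Then lower the $a_j$ one at a time to $1/(\theta^2n)$. Condition (9) holds throughout, and every weight has been divided by $\theta^2n$. This is a cycle with $m=2n$ and $\lambda T=\ln(\theta^2n)$.

Theorem 1 gives the upper bound as $\theta\uparrow1/(2f)$. The lower bound is (a).

(c) Apply Theorem 2(a) to each $p=e_j$. The resulting sets $I$ are disjoint, so their connection counts add. ∎

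## IV. Example

Consider $\dot x=x+u_1+u_2+u_3+w$ with a remote sensor and $f=1$. The constant $\beta(3,1)$ is the golden ratio, whose logarithm is about $0.481$. Polling the agents in turn at any smaller spacing is resilient, so each agent can stay offline for about $1.44$ time units between connections. No deterministic protocol achieves a lower total rate than this limit, even with the plant at rest. If the agents connect together, their average offline time cannot exceed $\ln2\approx0.69$.

Table I evaluates Theorem 2(b) and Corollary 1 for other values of $N$ and $f$.

**Table I.** Infimal total connection rate, in units of $\alpha$.

| $N$ | $f$ | $\beta(N,f)$ | All protocols | Simultaneous connections |
|---|---|---|---|---|
| 3 | 1 | 1.618 | 2.08 | 4.33 |
| 4 | 1 | 1.839 | 1.64 | 3.64 |
| 10 | 1 | 1.998 | 1.44 | 4.55 |
| 100 | 1 | 2.000 | 1.44 | 21.76 |
| 5 | 2 | 1.179 | 6.08 | 12.33 |

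## V. Conclusion

For linear plants satisfying the assumptions of Section II, resilience to forged messages requires a positive rate of network connections even when no attack occurs. This rate is the least number of single-agent steps per unit time needed to shrink a balanced profile along the flow $e^{-\Lambda t}$. When $N\ge2f+1$ and each actuator can stabilize the plant, it equals $\alpha/\ln\beta(N,f)$ and is approached by saturated round-robin polling.

Several questions remain open. We give no algorithm for evaluating $R_{\rm cyc}$ for a general plant, and we do not determine the rate that such a plant needs during an attack. The results also leave aside prescribed input limits, imaginary-axis modes, and actuating agents that can signal to each other through the plant.
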